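\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FO}{\mathsf{FO}}
\newcommand{\TML}{\mathsf{TML}}
\newcommand{\TMLC}{\mathsf{TMLC}}
\newcommand{\FOML}{\mathsf{FOML}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Def}{\mathsf{def}}
\newcommand{\coh}{\mathsf{coh}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}

\title{A transfer theorem for the narrow fragment of\\ equality-free Term Modal Logic}
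\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In term modal logic ($\TML$), modalities are indexed by variables that range over agents. Its two variable fragment, without equality or constants, is known to be decidable over the class of all frames. We show that this is one case of a general law. Call a formula \emph{narrow} if each modal subformula has at most one free variable besides its index. The total number of variables is not limited. Let $\F$ be a recursive set of relational, equality-free first order sentences that contains the two variable ones and is closed under conjunction. Let the relations of each agent be drawn, independently, from a nonempty class $\C$ of frames closed under point-generated subframes. Then satisfiability of narrow sentences built over $\F$ is decidable \emph{if and only if} it is decidable for $\F$ and for the \emph{one variable} modal logic of $\C$. This holds for constant and for increasing domains, and also when all three problems are restricted to finite domains. Over unrestricted domains, first order logic and the one variable logic together axiomatize the valid narrow formulas. Again over unrestricted domains, the criterion extends to common knowledge of formulas with at most one free variable, with global consequence as the one variable problem.
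\end{abstract}

\section{Introduction}

Multi-modal logics describe what a fixed list of agents know, believe or can do. When the list is not known in advance, as for the clients of a server, one wants to quantify over it. Term modal logic ($\TML$), due to Fitting, Thalmann and Voronkov \cite{FTV}, does this by adding to first order logic ($\FO$) a modality $\Box_x$ for each variable $x$. Here are some typical assertions.
\begin{itemize}
\item In each session of three parties, the first knows that the second is honest, and the second knows that the third is:\\
$\forall x\forall y\forall z\,\big(S(x,y,z)\to\Box_xH(y)\land\Box_yH(z)\big)$.
\item For all $x$ and $y$, agent $x$ considers it possible that they share a session with someone who knows that $x$ is honest:\\
$\forall x\forall y\,\Diamond_x\exists z\,\big(S(x,y,z)\land\Box_zH(x)\big)$.
\item Of each honest agent, it is common knowledge that someone knows it to be honest:\\
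$\forall y\,\big(H(y)\to\blacksquare\,\exists x\,\Box_xH(y)\big)$.
\end{itemize}

$\TML$ inherits undecidability from $\FO$, and Padmanabha and Ramanujam \cite{PR19} ask which decidable fragments of $\FO$ can support a decidable term modal logic. For first order modal logic ($\FOML$), where modalities have no index, Wolter and Zakharyaschev \cite{WZ} gave a general answer over the standard frame classes. It covers \emph{monodic} formulas, in which every modal subformula has at most one free variable. For $\TML$, the positive results we know of either follow from the monodic theory or concern individual fragments \cite{OC,PR17,Sht}. The one closest to ours is the decidability of the two variable fragment $\TML^2$, without equality or constants, over the class of all frames \cite{PR19,PR23}. It stands out because $\Box_xP(x,y)$ is not monodic, and two variable $\FOML$ is undecidable \cite{KKZ}.

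\medskip
In this paper we give a general answer for $\TML$ without equality. Call a free variable of $\Box_x\psi$ other than $x$ a \emph{passenger}. A formula is \emph{narrow} if each of its modal subformulas has at most one passenger. All formulas of $\TML^2$ are narrow, and so are the three examples above. A narrow sentence is in $\TML(\F)$ if the first order layers between its modalities belong to $\F$. We assume that $\F$ is a recursive set of relational, equality-free sentences that contains the two variable fragment $\FO^2$ and is closed under conjunction. Each agent's frame comes from a class $\C$, and no condition links the frames of different agents. We assume only that $\C$ is nonempty and closed under isomorphism and point-generated subframes. For both constant and increasing domains we prove the following.
\begin{itemize}
\item $\TML(\F)$ is decidable over $\C$ iff both $\F$ and the one variable $\FOML$ of $\C$ are decidable. The same holds for satisfiability in finite domains (Theorem~\ref{thm:main}).
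\item Every narrow formula valid over $\C$ can be derived from first order validities and one variable validities (Theorem~\ref{thm:ax}).
\item With common knowledge of formulas having at most one free variable, the logic is decidable iff $\F$ and one variable global consequence over $\C$ are decidable (Theorem~\ref{thm:ck}). No fixed point operator is needed on the one variable side.
\end{itemize}
So decidability does not depend on having only two variables, or on the frames being unrestricted. For instance, narrow $\TML$ with common knowledge is decidable over the triguarded fragment and over the adjacent fragment, on $\mathsf{S4}$ frames, on $\mathsf{S5}$ frames and on linear time (Corollary~\ref{cor:instances}). We also show that the criterion fails if equality is allowed.

\medskip
The proofs draw on several earlier ideas. Replacing modal subformulas by atoms and matching worlds by sets of types comes from the quasimodels of \cite{HWZ,WZ}. Cloning agents, and recording the set of two-types in which an agent takes part, come from \cite{PR19}. Gluing frames into a cactus and stratifying by modal depth come from the theory of fusions \cite{GP,KW}. The closest transfer theorem is that of Kontchakov, Shkatov and Wolter \cite{KSW}. They show that, without equality, completeness and decidability pass from two one variable logics to their fusion, for both local and global consequence. The finite model property passes in the local case.

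Their fusion is again a one variable logic, with a fixed set of modalities. In our setting the modalities are the elements of the domain. An agent can be its own passenger, and a pair of agents is constrained by the modalities of both and by predicates of any arity. Our treatment of common knowledge uses the unbounded supply of agents: an eventuality is handed to a fresh agent after every step.

\section{$\TML$ syntax and semantics}

Predicates may have any arity, including $0$. There are no function symbols, and until Section~\ref{sec:limits} there are no constants and no equality. We fix a finite nonempty set $I$ of labels, so that an agent can have several modalities. The label is omitted when there is only one.

\begin{definition}[Syntax]
The formulas of $\TML$ are given by
\[
\varphi::=\top\mid\bot\mid P(\bar x)\mid\neg P(\bar x)\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi\mid\Box^i_x\varphi\mid\Diamond^i_x\varphi\qquad(i\in I).
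\]
\end{definition}

Thus formulas are in negation normal form. We write $\neg\varphi$ for the negation normal form of the negation of $\varphi$, and $\varphi\to\psi$ for $\neg\varphi\lor\psi$. The symbol $\Delta$ stands for $\Box$ or $\Diamond$. The index $x$ is free in $\Delta^i_x\varphi$. Modal depth is denoted by $\md$.

A \emph{frame} is a nonempty set with a binary relation $S_i$ for each $i\in I$. It is \emph{rooted} at $w$ if every world is reachable from $w$ in zero or more steps. Throughout, $\C$ is a nonempty class of frames closed under isomorphism and point-generated subframes.

\begin{definition}[Models]
A model $M$ has a nonempty set $W$ of worlds, a set $D$ of agents and relations $R_i\subseteq W\times D\times W$ for $i\in I$. Each world $w$ carries a first order structure $\A_w$ with nonempty universe $\delta(w)\subseteq D$. We require $a\in\delta(w)\subseteq\delta(v)$ whenever $(w,a,v)\in R_i$.

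For $a\in\delta(w)$, let $M[w,a]$ be the frame of the worlds reachable from $w$ by edges of $a$, with relations $\{(v,v')\mid(v,a,v')\in R_i\}$. The model is \emph{over $\C$} if every $M[w,a]$ belongs to $\C$.
\end{definition}

Formulas are evaluated at $w$ under assignments $\sigma$ into $\delta(w)$. Atoms are read in $\A_w$, and quantifiers range over $\delta(w)$. The formula $\Box^i_x\varphi$ holds if $\varphi$ holds under $\sigma$ at all $v$ with $(w,\sigma(x),v)\in R_i$, and $\Diamond^i_x$ is dual. Unlike \cite{PR19}, we do not require models to be countable. For the class of all frames this makes no difference, by the L\"owenheim--Skolem theorem.

\begin{definition}[One variable logic]
One variable formulas are built from propositions and unary atoms $P(y)$, using connectives, quantifiers over $y$ and unindexed modalities $\Delta^i$. A \emph{one variable model} is a rooted frame in $\C$ with a structure at each world $v$, whose nonempty universes $\delta(v)$ do not shrink along edges.

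The \emph{one variable problem} for $\C$ asks whether a given sentence $\theta$ holds at the root of some such model. The \emph{global} problem also requires a second given sentence $\gamma$ to hold at all worlds. It is the complement of global consequence.
\end{definition}

These are \emph{increasing} domain models. In a \emph{constant} domain model all universes coincide. We fix one of the two conventions and use it for both logics. All models of $\TML$ below are over $\C$. \emph{Finitely satisfiable} means satisfiable with finitely many agents, or elements, in total. The number of worlds is never restricted.

For a one variable formula $\theta$, let $\theta^x$ be the result of indexing all its modalities by $x$.

\begin{lemma}\label{lem:easy}
A one variable sentence $\theta$ is satisfiable iff $\exists x\,\theta^x$ is. A first order sentence is classically satisfiable iff it is satisfiable as a $\TML$ sentence. Both statements also hold for finite satisfiability.
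\end{lemma}

\begin{proof}
If $\theta^x$ holds of $a$ at $w$ in $M$, then $\theta$ holds at the root of the restriction of $M$ to $M[w,a]$. Conversely, given a one variable model, put $(v,a,v')\in R_i$ iff $a\in\delta(v)$ and $vS_iv'$. Then $M[v,a]$ is the subframe generated by $v$, so the model is over $\C$. Also, $\theta^x$ holds of $a$ at $v$ iff $\theta$ holds at $v$. For a first order sentence, place a classical model at every world of a frame in $\C$ and define the edges in the same way. The converse is immediate.
\end{proof}

\section{Narrow fragment}

\begin{definition}[Narrow formulas]
The \emph{passengers} of $\Delta^i_z\psi$ are its free variables other than $z$. A formula is \emph{narrow} if each of its modal subformulas has at most one passenger.
\end{definition}

Fix a narrow sentence $\varphi$ of modal depth $h$. We first cut $\varphi$ into first order layers. We then show that a single $\FO^2$ sentence captures everything the modalities add to these layers.

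\subsection{Normal form}

\begin{definition}[Layers]\label{def:layers}
For each modal subformula $\mu=\Delta^i_z\psi$ of $\varphi$, take fresh binary predicates $A_\mu$ and $B_\mu$, chosen by a fixed computable rule. Let $\Sigma$ be the set of these predicates. Let $z'$ be the passenger of $\mu$, or $z$ itself if there is none.

For a subformula $\chi$ of $\varphi$, the \emph{layer} $\chi^\flat$ is obtained by replacing each outermost modal subformula $\mu$ with $B_\mu(z,z')$. The \emph{defining clause} of $\mu$ is the sentence
\[
\forall z\forall z'\,\big(A_\mu(z,z')\to\psi^\flat\big),
\]
with a single quantifier if $z'=z$. The conjunction of all defining clauses is $\Def$.
\end{definition}

\begin{definition}[$\TML(\F)$]
A \emph{base} is a recursive set $\F$ of first order sentences that contains all $\FO^2$ sentences and is closed under conjunction. A narrow sentence $\varphi$ belongs to $\TML(\F)$ if $\varphi^\flat$ and all its defining clauses belong to $\F$.
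\end{definition}

For every base, $\TML(\F)$ contains both $\F$ and the sentences of $\TML^2$.

Every model has a \emph{canonical expansion} to $\Sigma$. There $A_\mu(a,d)$ says that $\psi$ holds, and $B_\mu(a,d)$ says that $\mu$ holds, when the index is $a$ and the passenger, if any, is $d$. In this expansion $\chi^\flat$ is equivalent to $\chi$, and $\Def$ holds everywhere. The next lemma goes from layers back to formulas.

\begin{lemma}\label{lem:truth}
Let $M$ be a model that interprets $\Sigma$, and let $\rk:W\to\{-1,0,1,\dots\}$ satisfy:
\begin{enumerate}
\item[(a)] if $\rk(w)\ge0$, then $\A_w\models\Def$;
\item[(b)] if $\rk(w)\ge1$, then every successor of $w$ has rank at least $\rk(w)-1$;
\item[(c)] if $\mu=\Delta^i_z\psi$ and $\md(\mu)\le\rk(w)$, then $\forall x\forall y\,(B_\mu(x,y)\to\Delta^i_xA_\mu(x,y))$ holds at $w$.
\end{enumerate}
Then $\chi^\flat\to\chi$ holds at $w$ under all assignments, for each subformula $\chi$ with $\md(\chi)\le\rk(w)$.
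\end{lemma}

\begin{proof}
Induct on $\chi$. Literals are their own layers, and the connectives and quantifiers are monotone. Let $\chi=\mu=\Delta^i_z\psi$, let $a,d$ be the values of $z,z'$, and assume $B_\mu(a,d)$ at $w$. By (c), $A_\mu(a,d)$ holds at all $v$ (for $\Box$) or at some $v$ (for $\Diamond$) with $(w,a,v)\in R_i$. By (b), $\rk(v)\ge\md(\psi)\ge0$. So $\psi^\flat$ holds at $v$ by (a), and $\psi$ holds there by induction.
\end{proof}

\subsection{Rows and model extension}

Condition (c) for an agent $a$ mentions only pairs $(a,d)$. Once $a$ is fixed, the predicates of $\Sigma$ are therefore unary. We record which combinations of them occur, and which one belongs to $a$ itself.

\begin{definition}[Rows]
A \emph{type} is a subset of $\Sigma$. A \emph{row} is a pair $(t_0,T)$, where $T$ is a set of types and $t_0\in T$ is called the \emph{diagonal type}. In a structure, let $\tp(a,d)=\{P\in\Sigma\mid P(a,d)\}$. The \emph{row of $a$} is $\big(\tp(a,a),\{\tp(a,d)\mid d\text{ any element}\}\big)$.
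\end{definition}

Let $t(x,y)$ be the conjunction of literals that describes the type $t$. A row $\rho=(t_0,T)$ is described by the $\FO^2$ formula
\[
\rho(x):=t_0(x,x)\land\bigwedge_{t\in T}\exists y\,t(x,y)\land\forall y\bigvee_{t\in T}t(x,y).
\]
For a set $Z$ of rows, put $Z(x):=\bigvee_{\rho\in Z}\rho(x)$.

On the one variable side, take a unary predicate $P^1$ and a proposition $P^0$ for each $P\in\Sigma$. Replacing $P(x,y)$ by $P^1(y)$ and $P(x,x)$ by $P^0$ turns $\rho(x)$ and $Z(x)$ into one variable sentences $\widehat\rho$ and $\widehat Z$. A world \emph{has row $\rho$} if it satisfies $\widehat\rho$. The $P^1$ give each element a type at each world, and the $P^0$ give each world a diagonal type. The counterpart of (c) is
\[
\coh_r:=\bigwedge_{\mu=\Delta^i_z\psi,\ \md(\mu)\le r}\Big(\forall y\,\big(B^1_\mu(y)\to\Delta^iA^1_\mu(y)\big)\land\big(B^0_\mu\to\Delta^iA^0_\mu\big)\Big).
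\]

Given a canonically expanded model $M$ and $a\in\delta(w)$, let $K[w,a]$ be the one variable model on $M[w,a]$ in which $P^1(d)$ means $P(a,d)$ and $P^0$ means $P(a,a)$. Each $\coh_r$ holds throughout $K[w,a]$, and the row of a world $v$ is the row of $a$ in $\A_v$.

\medskip
To go the other way we clone agents. For a cardinal $n\ge1$, call $\A$ an \emph{$n$-fold inflation} of $\B$ if there is a \emph{projection} $f:\A\to\B$ such that every element of $\B$ has at least $n$ preimages, and $\A\models P(\bar d)$ iff $\B\models P(f(\bar d))$ for all $P$ and $\bar d$. As there is no equality, $f$ preserves all first order formulas. In particular, it preserves types and rows.

\begin{lemma}\label{lem:attach}
Let $N,n\ge1$ be cardinals, and suppose we are given:
\begin{itemize}
\item a structure $\A$ and an element $a$, such that every type in the row of $a$ equals $\tp(a,d)$ for at least $N^2n$ elements $d\ne a$;
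\item a one variable model $K$ with at most $N$ elements, whose root $w$ has the row of $a$;
\item a set $U$ of non-root worlds of $K$, and for each $v\in U$ a structure $\B_v$ with at most $N$ elements and an element $b_v$ of $\B_v$ that has the same row as $v$.
\end{itemize}
Then there are structures $\A_v$ for the worlds $v$ of $K$, and a map $\pi$ from their elements other than $a$ to the elements of $K$, such that:
\begin{enumerate}
\item $\A_w=\A$, the universe of $\A_v$ is $\{a\}\cup\pi^{-1}(\delta^K(v))$, and at most $N^2n$ elements in all lie outside $\A$;
\item for $v\in U$, $\A_v$ is an $n$-fold inflation of $\B_v$, by a projection $f_v$ with $f_v(a)=b_v$;
\item for $v\in U\cup\{w\}$, in $\A_v$ the type $\tp(a,a)$ is the diagonal type of $v$, and for $d\ne a$ the type $\tp(a,d)$ is the type of $\pi(d)$ at $v$.
\end{enumerate}
Suppose moreover that $n$ is infinite, and fix one $d\ne a$ in $\A$ and one $v\in U$. Then we may prescribe $\pi(d)$ to be any $e$ of type $\tp(a,d)$ at $w$, and $f_v(d)$ to be any $d'$ such that $\tp(b_v,d')$ is the type of $e$ at $v$.
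\end{lemma}

\begin{proof}
For each type $t$ in the row of $a$, between $1$ and $N$ elements of $K$ have type $t$ at $w$. Distribute the elements $d\ne a$ with $\tp(a,d)=t$ among them so that each receives at least $Nn$. For every element of $K$ outside $\delta^K(w)$, create $Nn$ new preimages. This defines $\pi$ and the universes.

Let $v\in U$. The types present at $v$ are exactly the types $\tp(b_v,d')$ in $\B_v$. For each such $t$, at least $Nn$ elements $d\ne a$ have an image $\pi(d)$ of type $t$ at $v$. Distribute them among the $d'$ with $\tp(b_v,d')=t$ so that each receives at least $n$, and send $a$ to $b_v$. This defines $f_v$. Let $\A_v\models P(\bar d)$ iff $\B_v\models P(f_v(\bar d))$. At the remaining non-root worlds, interpret the predicates arbitrarily. Items 1--3 hold by construction. If $n$ is infinite, placing one element in advance does not affect either distribution.
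\end{proof}

An \emph{$a$-component} is a rooted frame from $\C$, with its edges assigned to the agent $a$, and with a structure at each world. The universes must contain $a$ and obey the domain convention. Lemma~\ref{lem:attach} produces an $a$-component, and item 3 gives:
\begin{quote}
$(\dagger)$ Suppose $\coh_r$ holds at $v$ in $K$, and $v$ and all its successors lie in $U\cup\{w\}$. Then $\forall y\,(B_\mu(x,y)\to\Delta^i_xA_\mu(x,y))$ holds of $a$ at $v$ in the component, for every $\mu=\Delta^i_z\psi$ with $\md(\mu)\le r$.
\end{quote}
Here the propositional half of $\coh_r$ handles the value $a$ of $y$, and the unary half handles all other values.

We assemble components into a \emph{cactus}. Start with one world carrying a structure. A pair $(w,a)$ with $a\in\delta(w)$ is \emph{open} if $w$ does not yet lie in an $a$-component. In each of $\omega$ rounds, attach to every open pair $(w,a)$ an $a$-component with root $w$, whose other worlds are new. In the limit, each $w$ lies in exactly one $a$-component for each $a\in\delta(w)$. So $M[w,a]$ is a point-generated subframe of that component, and the limit is a model over $\C$.

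\subsection{Transfer and the bounded agent property}

Let $[0]\theta:=\theta$ and $[j+1]\theta:=\bigwedge_{i\in I}\Box^i[j]\theta$. We define sets of rows $Y_0,X_0,Y_1,X_1,\dots$ by asking first order questions and one variable questions in turn. Let $Y_0$ be the set of all rows, and put
\begin{align*}
G_r&:=\Def\land\forall x\,Y_r(x),\\
X_r&:=\{\rho\mid G_r\land\exists x\,\rho(x)\text{ is satisfiable}\},\\
\Theta_{r,\rho}&:=\widehat\rho\land\bigwedge_{j=0}^{r-1}[j]\,\coh_{r-j}\land\bigwedge_{j=1}^{r}[j]\,\widehat{X_{r-j}}&&(r\ge1),\\
Y_r&:=\{\rho\mid\Theta_{r,\rho}\text{ is satisfiable}\}&&(r\ge1).
\end{align*}
In the \emph{finite version} of this definition, ``satisfiable'' is read as ``finitely satisfiable''.

\begin{lemma}\label{lem:main}
The sentence $\varphi$ is satisfiable iff the first order sentence $\varphi^\flat\land G_h$ is. With the finite version of $G_h$, the same holds for finite satisfiability.
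\end{lemma}

\begin{proof}
$(\Rightarrow)$ Take a model $M$ of $\varphi$ and expand it canonically. We show by induction that all rows occurring in $M$ lie in $Y_r$ and in $X_r$. For $Y_0$ this is trivial. If they all lie in $Y_r$, then every $\A_w$ satisfies $G_r$, so they all lie in $X_r$. Suppose they all lie in $X_0,\dots,X_{r-1}$, and let $\rho$ be the row of $a$ in $\A_w$. Then $K[w,a]$ satisfies $\Theta_{r,\rho}$, so $\rho\in Y_r$. Hence the structure at a world where $\varphi$ holds satisfies $\varphi^\flat\land G_h$. If $M$ has finitely many agents, all these witnesses have finitely many elements.

\medskip
$(\Leftarrow)$ Choose a model of $\varphi^\flat\land G_h$, and a witness for each membership $\rho\in X_r$ with $r<h$ and each membership $\rho\in Y_r$ with $1\le r\le h$. Let the cardinal $N$ bound the number of elements in each of these finitely many models. In the finite version, take $N$ finite. Put $n_r=(N^2+1)^r$.

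We build a cactus with ranks. The invariant is that \emph{a world of rank $r\ge0$ carries an $n_r$-fold inflation of a model of $G_r$}. The first world has rank $h$. It carries the chosen model of $\varphi^\flat\land G_h$, with each element replaced by $n_h$ copies.

Let $(w,a)$ be open and $r=\rk(w)$. If $r\le0$, attach any rooted frame of $\C$. Give its new worlds the structure $\A_w$ and rank $-1$.

If $r\ge1$, the row $\rho$ of $a$ lies in $Y_r$. Let $K$ be the chosen model of $\Theta_{r,\rho}$, and let $U$ consist of its worlds at distance $1,\dots,r$ from the root. A world $v\in U$ at distance $j$ has a row in $X_{r-j}$. So there is a chosen model $\B_v$ of $G_{r-j}$ with an element $b_v$ of that row. Each type in $\rho$ is carried by at least $n_r\ge N^2n_{r-1}+1$ elements of $\A_w$, hence by at least $N^2n_{r-1}$ other than $a$. Apply Lemma~\ref{lem:attach} with $n=n_{r-1}$ and attach the resulting component. Give rank $r-j$ to the worlds of $U$ at distance $j$, and rank $-1$ to the other new worlds. Since $n_{r-1}\ge n_{r-j}$, the invariant is preserved.

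We check the hypotheses of Lemma~\ref{lem:truth}. The invariant gives (a). Let $\rk(v)=s\ge1$ and $a\in\delta(v)$. Components attached at rank at most $0$ contain no world of positive rank. So the $a$-component of $v$ comes from a model of some $\Theta_{r,\rho}$, and $v$ lies at distance $r-s$ from its root, possibly $0$. The successors of $v$ in it lie at distance at most $r-s+1\le r$. Each is therefore the root or in $U$, and has rank at least $s-1$. This gives (b). Also, $\Theta_{r,\rho}$ makes $\coh_s$ true at $v$, so $(\dagger)$ gives (c). Hence $\varphi$ holds at the first world.

It remains to count agents. Fix sets $E_1,\dots,E_h$ with $|E_r|=n_r$, disjoint from each other and from the first universe. Let every component attached at rank $r\ge1$ take its new agents from $E_r$. This is possible because a world of rank $r$ contains only agents of the first universe and of the sets $E_s$ with $s>r$. The model then has at most
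\begin{equation}\label{eq:bound}
(N+h)(N^2+1)^h
\end{equation}
agents, which is a finite number in the finite version.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\F$ be a base, and let $\C$ be a nonempty class of frames closed under isomorphism and point-generated subframes. Under either domain convention, satisfiability of $\TML(\F)$ over $\C$ is Turing equivalent to the join of satisfiability for $\F$ and the one variable problem for $\C$. In particular, it is decidable iff both of these are. The same holds for the three finite satisfiability problems.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:easy} reduces both problems to $\TML(\F)$. Conversely, let $\varphi\in\TML(\F)$. Each of the sentences $G_r\land\exists x\,\rho(x)$ and $\varphi^\flat\land G_h$ is a conjunction of sentences from $\F$ and $\FO^2$, so it lies in $\F$. Each $\Theta_{r,\rho}$ is a one variable sentence. With the two oracles we can therefore compute $Y_0,X_0,\dots,Y_h$ and apply Lemma~\ref{lem:main}.
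\end{proof}

There are $2^{2^{O(|\varphi|)}}$ rows, so this reduction runs in doubly exponential time.

\begin{corollary}
Suppose that every satisfiable sentence of $\F$ has a finite model, and that every one variable sentence satisfiable over $\C$ is finitely satisfiable over $\C$. Then every satisfiable sentence of $\TML(\F)$ has a model with finitely many agents.
\end{corollary}

\begin{proof}
By induction, the two versions of each $X_r$ and $Y_r$ coincide. Apply both parts of Lemma~\ref{lem:main}. The number of agents is bounded by \eqref{eq:bound}.
\end{proof}

\subsection{Axiomatization}

Lemma~\ref{lem:main} holds for every narrow sentence, whatever its layers are. It therefore also gives a completeness theorem. Consider the following calculus on narrow formulas, taken up to renaming of bound variables.
\begin{enumerate}
\item[(A1)] Valid first order formulas, with narrow formulas substituted for their predicates.
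\item[(A2)] Formulas $\theta^x$, where $\theta$ is a one variable sentence valid over $\C$, with the following substitutions. Unary atoms are replaced by narrow formulas with free variables among $x,y$. Propositions are replaced by narrow formulas with no free variable other than $x$.
\item[(R)] Modus ponens, generalization, and necessitation for each $\Box^i_x$.
\end{enumerate}

\begin{theorem}\label{thm:ax}
Under either domain convention, a narrow formula is valid over $\C$ iff it is derivable. Hence the valid narrow formulas are recursively enumerable iff the valid one variable sentences are.
\end{theorem}

\begin{proof}
Soundness of (A1) and the rules is standard. For (A2), fix $w$ and a value $a$ of $x$. The substituted formulas define a one variable model on $M[w,a]$, and $\theta$ holds at its root.

For completeness it suffices, by passing to universal closures, to derive $\neg\varphi$ for each unsatisfiable narrow sentence $\varphi$. For a first order formula $\beta$, obtain $\beta^\sharp$ by substituting $\psi$ for $A_\mu$ and $\mu$ for $B_\mu$, for all $\mu=\Delta^i_z\psi$. The first argument replaces the index, and the second replaces the passenger, if any. Substituting variables preserves narrowness. We have $(\chi^\flat)^\sharp=\chi$, so $\Def^\sharp$ is derivable.

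We show by induction that $Y_r(x)^\sharp$ and $X_r(x)^\sharp$ are derivable. The formula $Y_0(x)$ is valid, so (A1) applies. If $Y_r(x)^\sharp$ is derivable, so is $G_r^\sharp$. The formula $G_r\to X_r(x)$ is valid by the definition of $X_r$, so $X_r(x)^\sharp$ is derivable.

Now let $r\ge1$ and $\rho\notin Y_r$. Then $\neg\Theta_{r,\rho}$ is valid. Take its instance under (A2) in which $P^1(y)$ becomes $P(x,y)^\sharp$ and $P^0$ becomes $P(x,x)^\sharp$. Each $\widehat{X_s}$ with $s<r$ becomes $X_s(x)^\sharp$, which is derivable. Each implication in $\coh_s$ acquires identical sides, because $B_\mu(x,y)^\sharp=\Delta^i_x\big(A_\mu(x,y)^\sharp\big)$, and likewise for $(x,x)$. By necessitation, the instances of all conjuncts of $\Theta_{r,\rho}$ other than $\widehat\rho$ are derivable. So $\neg\rho(x)^\sharp$ is derivable. Together with $Y_0(x)^\sharp$, these formulas give $Y_r(x)^\sharp$.

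Thus $G_h^\sharp$ is derivable. By Lemma~\ref{lem:main}, $G_h\to\neg\varphi^\flat$ is valid, and (A1) gives $\neg\varphi$. The last claim follows from completeness and Lemma~\ref{lem:easy}.
\end{proof}

For example, let $\C$ consist of the copies of $(\mathbb N,\mathit{succ},<)$, with constant domains. First order temporal logic over this frame is not recursively enumerable \cite{HWZ}. It embeds in $\TML$ as in Lemma~\ref{lem:easy}, with a fresh variable as index. Its one variable fragment is decidable \cite{HWZ}. So the valid narrow formulas are recursively enumerable, although the valid formulas of $\TML$ are not.

\subsection{Example}

Both parts of a row play a role. Let $\mu=\Box_xP(y)$ and $\lambda=\Diamond_x\neg P(x)$, and consider
\[
\varphi=\forall x\forall y\,\big(E(x,y)\lor E(y,x)\big)\land\forall x\forall y\,\big(E(x,y)\to\mu\big)\land\exists x\,\lambda .
\]
The defining clauses are $\forall x\forall y\,(A_\mu(x,y)\to P(y))$ and $\forall x\,(A_\lambda(x,x)\to\neg P(x))$. So no row in $X_0$ has both $A_\mu$ and $A_\lambda$ in its diagonal type. By the propositional half of $\coh_1$, no row in $Y_1$ has both $B_\mu$ and $B_\lambda$ in its diagonal type. But $\varphi^\flat$ makes $E$ reflexive, and so demands such a row. Hence $\varphi$ is unsatisfiable over every $\C$.

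Next let $\kappa=\Diamond_x\exists y\,\neg P(y)$, and consider $\varphi'=\forall x\forall y\,\mu\land\exists x\,\kappa$ over all frames. A row in $X_0$ with $A_\kappa$ in its diagonal type must include a type without $A_\mu$. With constant domains, an element of that type at a successor already exists at the root, and lacks $B_\mu$ there. So $\forall x\,Y_1(x)$ contradicts the layer of $\varphi'$. With increasing domains the element may be new, and $\varphi'$ is satisfiable.

\section{Common knowledge}

We now add formulas $\blacksquare\psi$ and $\blacklozenge\psi$. They say that $\psi$ holds at all worlds, or at some world, reachable by zero or more edges of any agents and labels. These operators have no index, so narrowness requires $\psi$ to have at most one free variable.

Definition~\ref{def:layers} extends as follows. A subformula $\nu=\blacksquare\psi$ or $\nu=\blacklozenge\psi$ with free variable $z$ gets fresh unary predicates $A_\nu,B_\nu$. It is replaced by $B_\nu(z)$ in layers, and its defining clause is $\forall z\,(A_\nu(z)\to\psi^\flat)$. If $\nu$ is a sentence, then $A_\nu,B_\nu$ are propositions and their argument is ignored below. We write $\TMLC(\F)$ for the resulting extension of $\TML(\F)$.

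Fix $\varphi\in\TMLC(\F)$. We add $A_\nu$ and $B_\nu$ to $\Sigma$, reading $A_\nu(x,y)$ as $A_\nu(y)$ and $B_\nu(x,y)$ as $B_\nu(y)$. In the canonical expansion they express $\psi$ and $\nu$. Let $\coh$ be the conjunction of $\coh_{|\varphi|}$ with the following sentence for each $\nu=\blacksquare\psi$:
\[
\forall y\,\big(B^1_\nu(y)\to A^1_\nu(y)\land[1]B^1_\nu(y)\big)\land\big(B^0_\nu\to A^0_\nu\land[1]B^0_\nu\big).
\]
It holds throughout every $K[w,a]$.

The difficulty lies with the \emph{eventualities} $\nu=\blacklozenge\psi$. A path that fulfils one may be arbitrarily long, and the one variable logic of $\C$ need not express reachability. We therefore use a finite certificate of progress, in the spirit of Pratt's treatment of dynamic logic \cite{Pratt}, in which a component is responsible for only one step.

A \emph{pointed row} is a pair $p=(\rho,t)$, where $t$ is a type in the row $\rho$. In a structure, $\pr(a,d)$ is the pair formed by the row of $a$ and $\tp(a,d)$. Put $p(x,y):=\rho(x)\land t(x,y)$, and let $\widehat p(y)$ be its one variable counterpart. An \emph{item} is a pair $(\In,p)$ or $(\Out,p)$. It describes a passenger arriving at a world, or leaving one, along an edge of some agent.

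\begin{definition}[Plans]
A \emph{plan} consists of a set $Z$ of rows and, for each eventuality $\nu$, a list $L_\nu$ of items without repetitions. Put
\[
G:=\Def\land\forall x\,Z(x)\land\bigwedge_\nu\forall y\,\Big(B_\nu(y)\to A_\nu(y)\lor\exists x\!\!\bigvee_{(\Out,p)\in L_\nu}\!\!p(x,y)\Big).
\]
Call a one variable model \emph{good} if $\coh\land\widehat Z$ holds at all its worlds. The plan is \emph{correct} if the following hold.
\begin{enumerate}
\item[(P0)] $G\land\varphi^\flat$ is satisfiable.
\item[(P1)] For each $\rho\in Z$, the sentence $G\land\exists x\,\rho(x)$ is satisfiable, and some good model has row $\rho$ at its root.
\item[(P2)] For each $(\In,p)$ in $L_\nu$, the sentence
\[
G\land\exists y\,\Big(\exists x\,p(x,y)\land\big(A_\nu(y)\lor\exists x\textstyle\bigvee_{p'}p'(x,y)\big)\Big)
\]
is satisfiable, where $(\Out,p')$ ranges over the earlier $\Out$ items of $L_\nu$.
\item[(P3)] For each $(\Out,p)$ in $L_\nu$, the root of some good model satisfies
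\[
q\land\exists y\,\Big(\widehat p(y)\land\textstyle\bigvee_{i\in I}\Diamond^i\big(\neg q\land\bigvee_{p'}\widehat{p'}(y)\big)\Big),
\]
where $q$ is a fresh proposition and $(\In,p')$ ranges over the earlier $\In$ items of $L_\nu$.
\end{enumerate}
\end{definition}

The proposition $q$ makes the successor in (P3) different from the root. This leaves us free to choose its structure.

\begin{lemma}\label{lem:plan}
The sentence $\varphi$ is satisfiable iff it has a correct plan.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Take a canonically expanded model of $\varphi$, and let $Z$ be the set of rows occurring in it. Fix an eventuality $\nu$. Consider each $w$ and $d\in\delta(w)$ such that a world with $A_\nu(d)$ is reachable from $w$. Choose a shortest path to such a world, say of length $k$. For every $a\in\delta(w)$, give the item $(\In,\pr(a,d))$, computed in $\A_w$, the weight $2k$. If $k\ge1$ and the first edge belongs to $b$, give $(\Out,\pr(b,d))$ the weight $2k-1$. Let $L_\nu$ list the weighted items in increasing order of their least weight, with ties broken arbitrarily.

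Every $\A_w$ satisfies $G$ and every $K[w,a]$ is good. This gives (P0) and (P1). Suppose an $\In$ item receives its least weight $2k$ from $w$ and $d$. Either $k=0$ and $A_\nu(d)$ holds at $w$, or some $(\Out,\pr(b,d))$ has weight $2k-1$ and comes earlier. So $\A_w$ witnesses (P2).

Suppose an $\Out$ item receives its least weight $2k-1$ from $w$, $d$ and $b$. Let $v$ be the second world of the path. Then $v\ne w$, and $(\In,\pr(b,d))$, computed in $\A_v$, has weight $2k-2$ and comes earlier. So $K[w,b]$, with $q$ true only at $w$, witnesses (P3).

\medskip
$(\Leftarrow)$ Choose witnesses for (P0)--(P3), and an infinite cardinal $N$ that bounds their numbers of elements. We build a cactus in which every world carries an $N$-fold inflation, with exactly $N$ elements, of a model of $G$. The first world carries such an inflation of the witness for (P0). All components come from Lemma~\ref{lem:attach} with $n=N$, with $K$ good, and with $U$ the set of all non-root worlds. The counting hypothesis of that lemma holds because $N$ is infinite. Unless stated otherwise, $K$ and the $\B_v$ are the witnesses that (P1) supplies for the relevant rows.

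Let $\nu$ be an eventuality and $d\in\delta(w)$. Call $(\nu,d)$ \emph{active} at $w$ if $A_\nu(d)$ fails in $\A_w$ and $(\Out,\pr(b,d))$ is in $L_\nu$ for some $b\in\delta(w)$. Its \emph{level} at $w$ is the earliest position of such an item.

When $w$ is created, we choose for every active pair $(\nu,d)$ an agent $b$ that attains its level. We call $b$ its \emph{carrier}. We require carriers of distinct pairs to be distinct, $b\ne d$, and $(w,b)$ to be open. This can be arranged by recursion along an enumeration of the active pairs of length at most $N$. Indeed, all $N$ agents with the same projection as $b$ attain the same level, and at each step fewer than $N$ agents are excluded.

For the carrier $b$ of $(\nu,d)$, build the $b$-component at $w$ as follows. Let $K$ be the witness of (P3) for $(\Out,\pr(b,d))$. Its root has the row of $b$, and an element $e$ of type $\tp(b,d)$. The root has a successor $v$, different from itself, whose row and the type of $e$ there form a pointed row $p'$ with $(\In,p')$ earlier in $L_\nu$. Let $\B_v$ be the witness of (P2) for $(\In,p')$. It has elements $b_v,d'$ with $\pr(b_v,d')=p'$. Moreover, either $A_\nu(d')$ holds, or some $(\Out,\pr(b',d'))$ comes earlier still. Apply Lemma~\ref{lem:attach}, prescribing $\pi(d)=e$ and $f_v(d)=d'$.

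Projections are surjective and preserve pointed rows. So at $v$, either $A_\nu(d)$ holds, or $(\nu,d)$ is active with a strictly lower level than at $w$. By induction on the level, whenever $(\nu,d)$ is active at $w$, a world with $A_\nu(d)$ is reachable from $w$.

The finished model has the following properties.
\begin{itemize}
\item Every world satisfies $\Def$.
\item Condition (c) of Lemma~\ref{lem:truth} holds at every world for every $\mu=\Delta^i_z\psi$, by $(\dagger)$.
\item For $\nu=\blacksquare\psi$, if $B_\nu(d)$ holds at $w$, then $A_\nu(d)$ holds at $w$ and $B_\nu(d)$ holds at all successors of $w$. This follows from $\coh$ and item 3 of Lemma~\ref{lem:attach}. So $A_\nu(d)$ holds at all reachable worlds.
\item For $\nu=\blacklozenge\psi$, if $B_\nu(d)$ holds at $w$, then by $G$ either $A_\nu(d)$ holds there or $(\nu,d)$ is active. So $A_\nu(d)$ holds at some reachable world.
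\end{itemize}
The induction of Lemma~\ref{lem:truth} now shows that $\chi^\flat\to\chi$ holds at all worlds for all subformulas $\chi$. No ranks are needed, and the last two properties supply the two new cases. Hence $\varphi$ holds at the first world.
\end{proof}

\begin{theorem}\label{thm:ck}
Let $\F$ and $\C$ be as in Theorem~\ref{thm:main}. Under either domain convention, with no bound on the number of agents, satisfiability of $\TMLC(\F)$ over $\C$ is Turing equivalent to the join of satisfiability for $\F$ and the global one variable problem for $\C$. In particular, it is decidable iff both of these are.
\end{theorem}

\begin{proof}
There are finitely many plans, and they can be listed effectively. Each of (P0)--(P3) is a finite set of queries to the two oracles. So Lemma~\ref{lem:plan} gives one reduction.

Conversely, $\F$ is handled by Lemma~\ref{lem:easy}. The two constructions in the proof of that lemma also show that $(\theta,\gamma)$ is a positive instance of the global problem iff $\exists x\,\theta^x\land\blacksquare\,\forall x\,\gamma^x$ is satisfiable. This is a narrow two variable sentence, so it lies in $\TMLC(\F)$.
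\end{proof}

\section{Applications and limits}\label{sec:limits}

The two hypotheses of our theorems are independent of each other, so known results on the two sides combine freely.

\begin{corollary}\label{cor:instances}
Let $\F$ consist of the conjunctions of $\FO^2$ sentences with sentences from one of the following, without equality or constants:
\begin{itemize}
\item the triguarded fragment, which contains the guarded fragment;
\item the adjacent fragment, which contains the fluted fragment;
\item the uniform one-dimensional fragment.
\end{itemize}
Let $\C$ be the class of frames for $\mathsf K$, $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{KD45}$, $\mathsf{S5}$ or $\mathsf{K4.3}$, or the class of copies of $(\mathbb N,\mathit{succ},<)$. Then satisfiability of $\TMLC(\F)$ over $\C$ is decidable, for constant and for increasing domains.
\end{corollary}

\begin{proof}
Each of the three fragments is decidable, is closed under conjunction, and effectively includes $\FO^2$ up to equivalence. See \cite{RS,KRS}, \cite{BKP} and \cite{HK}, respectively.

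With constant domains, the one variable logic of $\C$ is its product with $\mathsf{S5}$, which is decidable for all the listed classes \cite{GKWZ,HWZ}. Except for $\mathsf K$, each class has a transitive relation leading from the root to all other worlds. So $\gamma\land\Box\gamma$ at the root expresses that $\gamma$ holds globally. For $\mathsf K$, the global problem is expressible with a box for the reflexive transitive closure, and that one variable logic is decidable \cite{WZ}.

The global problem for increasing domains reduces to the one for constant domains. Relativize all quantifiers to a fresh predicate, and require globally that it is nonempty and persists along edges. Now apply Theorem~\ref{thm:ck}.
\end{proof}

The bound of one passenger cannot be raised. As observed in \cite{PR19}, over all frames $\forall z\,\Box_z\psi(x,y)$ simulates the box of two variable $\FOML$, which is undecidable \cite{KKZ}. Here the third variable serves only as an index. The same paper notes that a single constant $c$ has this effect, through $\Box_c\psi(x,y)$. That formula also has two passengers, and the next result shows that they are the cause.

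\begin{proposition}
Consider two variable sentences with rigid constants and predicates of arity at most two, in which every subformula $\Delta^i_c\psi$ with a constant index has at most one free variable. Their satisfiability over $\C$ reduces to that of $\TML^2$ over $\C$.
\end{proposition}

\begin{proof}
Take a fresh unary predicate $Q_c$ for each constant $c$. Replace $\Delta^i_c\psi$ by $\forall z\,(Q_c(z)\to\Delta^i_z\psi)$, where $z\in\{x,y\}$ is not free in $\psi$. Remove constants from literals in the same way, one at a time. Add $\exists x\,Q_c(x)$. Using nested prefixes $\forall x\,\Box^i_x$, also require $\forall x\forall y\,(Q_c(y)\to\Box^i_xQ_c(y))$ for all $i$, at all worlds within the modal depth of the sentence.

A model of the original sentence satisfies the new one with $Q_c=\{c\}$. Conversely, suppose the new sentence holds at $w$. Keep only the worlds reachable from $w$, and interpret $c$ by any member of $Q_c$ at $w$. This agent is in $Q_c$ at all worlds within the modal depth. So each replacement implies the formula it replaced, and the original sentence holds by monotonicity.
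\end{proof}

The absence of equality is also essential. The failure occurs already over the class of all frames, whose one variable logic stays decidable even with counting \cite{AHKMW}.

\begin{proposition}
If bases may use equality, there is a decidable base $\F$ such that $\TML(\F)$ is undecidable over the class of all frames, under either domain convention.
\end{proposition}

\begin{proof}
Let $\varepsilon$ say that $E_1$ and $E_2$ are equivalence relations. Let $\F$ be the closure under conjunction of $\varepsilon$ and the two variable sentences with equality. Satisfiability for $\F$ is decidable \cite{KO}.

With counting quantifiers, two variable logic with two equivalences is undecidable \cite{PH}. After naming subformulas, ``at least $k$'' can be expressed by $k$ disjoint fresh relations, and ``at most $k$'' by $k$ fresh partial functions. So it is undecidable whether $\varepsilon\land\beta$, for a two variable sentence $\beta$ with equality, has a model in which given predicates $F_1,\dots,F_m$ are partial functions. With fresh predicates $P_j$, consider the $\TML(\F)$ sentence
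\[
\varepsilon\land\beta\land\bigwedge_j\forall x\forall y\,\big(F_j(x,y)\to\Box_xP_j(y)\big)\land\forall x\,\Diamond_x\bigwedge_j\forall x\forall y\,\big(P_j(x)\land P_j(y)\to x=y\big).
\]
It forces every $F_j$ to be a partial function. Conversely, take a model of $\varepsilon\land\beta$ in which they are. Give each agent $a$ one successor with the same universe, where $P_j=\{d\mid F_j(a,d)\}$. The sentence then holds.
\end{proof}

\section{Discussion}

For narrow formulas without equality, the decision problem of term modal logic splits into a classical part and a one variable modal part. Any new decidable base, and any new frame class with a decidable one variable logic, gives new decidable term modal logics with no further model construction.

Several questions remain. Our reductions are elementary but do not give tight complexity bounds. It would be useful to know when exponentially many rows suffice. The proof for common knowledge spends infinitely many agents at each world, so it does not address finite populations. We have not given an axiomatization for that extension either.

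The construction also relies on the frames of different agents being independent. Some such assumption is needed: if all agents share one relation, then $\Box_x$ is the box of $\FOML$. Which weaker links between agents preserve the transfer theorem seems to us the most interesting open problem.

\end{document}
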